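# The Limiting Prediction Error of Penalized Total Least Squares Splines in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimizer of the spline-penalized Total Least Squares criterion is studied in the discretized functional linear model with noisy curves. The penalty has order $m$ and the covariance eigenvalues decay like $j^{-2r}$. Under moment and spectral conditions, which cover Brownian motion and Gaussian Matérn processes, and for a smoothing parameter tending to zero not too fast, the excess prediction error converges to $m/r$ times the variance of the response noise. When the covariate residuals are reweighted, the error has an explicit asymptotic expression with a sharp threshold in the weight. For Gaussian curves and measurement errors, unless the coefficient is zero or an eigenfunction of the penalty, no smoothing parameter makes the unweighted estimator consistent for prediction from a noisy curve. Weighting by the true ratio of the error variances restores consistency, and a rate is given.

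**Key words** Functional Linear Model, Errors-in-Variables, Total Least Squares, Smoothing Splines, Inconsistency, Phase Transition.

## 1 Introduction

When a regressor is measured with error, a classical remedy is to let the fit move the regressors as well as the responses. This is the *Total Least Squares* (TLS) method. Cardot, Crambes, Kneip and Sarda [2] extended it to covariates which are curves. They work in the discretized model

$$Y_i=\frac1p\sum_{j=1}^p\alpha(t_j)X_i(t_j)+\epsilon_i,\qquad W_i(t_j)=X_i(t_j)+\delta_{ij},\tag{1}$$

where only $Y_i$ and $W_i(t_j)$ are observed, for $i\le n$ and $j\le p$. We take $t_j=(j-\frac12)/p$. The curves $X_i$, the errors $\epsilon_i$ and the errors $\delta_{ij}$ form three independent, centered, i.i.d. families with fixed laws. The errors have variances $\sigma^2>0$ and $\sigma_\delta^2>0$ respectively.

We identify a function with the vector of its values on the grid, and put $\langle u,v\rangle=p^{-1}\sum_ju_jv_j$, with norm $\|\cdot\|$. The penalized TLS problem is

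$$\min_{a,x_1,\dots,x_n\in\mathbb R^p}\left\{\frac1n\sum_{i=1}^n\Big[(Y_i-\langle x_i,a\rangle)^2+\frac1\kappa\|x_i-W_i\|^2\Big]+\rho J(a)\right\},\tag{2}$$

where $J$ is a spline penalty of order $m\ge1$, $\rho>0$ is a smoothing parameter and $\kappa>0$ is a weight. Problem (17) of [2] is the case $\kappa=1$.

In [2], an eigenvalue formula is proposed for this problem. For numerical reasons, the eigenvalue is then replaced by a multiple of an estimate of $\sigma_\delta^2$. The convergence results for noisy curves in [2], and the later ones in [5], concern this substitute. Our question is what the minimizer $\widehat\alpha$ of (2) itself does.

Suppose that the covariance eigenvalues decay like $j^{-2r}$, and take $\kappa=1$. Under the hypotheses of section 3, we show that

$$\mathbb E\big(\langle X_{n+1},\widehat\alpha-\alpha\rangle^2\mid\text{data}\big)\longrightarrow\frac mr\,\sigma^2\quad\text{in probability}.$$

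The limit depends neither on $\alpha$, nor on $\sigma_\delta$, nor on the admissible sequence $\rho\to0$. For Brownian curves and cubic splines, the mean squared error of prediction from an exactly observed curve tends to three times its optimal value.

In fixed dimension, TLS is consistent when the ratio of the error variances is correctly specified [9], and Carroll and Ruppert [3] showed that it overcorrects when the error in the equation is neglected. Our result has the same cause, but the form of the limit is due to ill-posedness. Regularized TLS is studied as a numerical problem in [10] and [1]. Contino et al. [4] study the existence of solutions in Hilbert spaces, and show that minimizing sequences may escape to infinity. Spokoiny [13] obtains risk bounds for a related penalized likelihood estimator, restricted to a region where the expected criterion is concave. Minimax rates with noisy covariates, attained by other estimators, are given in [15] and [7]. To our knowledge, the limiting error of the global minimizer of (2) has not been determined before.

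Section 2 characterizes the minimizer. Section 3 gives the asymptotic results, which are discussed in section 4. The proofs are in section 5.

## 2 The penalized Total Least Squares estimator

The letters $c,C$ denote positive constants which do not depend on $n,p,\rho$. We put

$$\tau=\frac{\sigma_\delta^2}p,\qquad\Gamma=\frac1p\mathbb E(X_1X_1^\top),\qquad\Sigma=\Gamma+\tau I,\qquad\widehat\Sigma=\frac1{np}\sum_{i=1}^nW_iW_i^\top,$$

and $\|u\|_M^2=\langle Mu,u\rangle$ for a non-negative matrix $M$. The mean squared residual is $R_n(a)=n^{-1}\sum_i(Y_i-\langle W_i,a\rangle)^2$. Its expectation is the error of prediction from a new noisy curve,

$$R(a)=\sigma^2+\|a-\alpha\|_\Gamma^2+\tau\|a\|^2.\tag{3}$$

The penalty is that of [2]. Let $s_a$ be the natural spline interpolant of $a$, which minimizes $\int_0^1(g^{(m)})^2$ over all interpolants $g$ in the Sobolev space $H^m(0,1)$. Let $P$ be the orthogonal projection on the discretized polynomials of degree less than $m$. Then

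$$J(a)=\langle Aa,a\rangle=\|Pa\|^2+\int_0^1s_a^{(m)}(t)^2dt$$

for a symmetric matrix $A$. By [14] (see also [5], section 2), its eigenvalues $\mu_1\le\dots\le\mu_p$ satisfy $cj^{2m}\le\mu_j\le Cj^{2m}$ for all large $p$.

Minimizing (2) over the $x_i$ leaves the usual reduced criterion (see [1])

$$F(a)=\frac{R_n(a)}{1+\kappa\|a\|^2}+\rho J(a).$$

It is continuous and coercive. We write $\widehat\alpha$, or $\widehat\alpha_{\kappa,\rho}$, for any of its global minimizers.

**Proposition 1** *Let $h=\rho(1+\kappa\|\widehat\alpha\|^2)$ and $d=\kappa R_n(\widehat\alpha)/(1+\kappa\|\widehat\alpha\|^2)$. Then $\widehat\alpha$ minimizes*

$$Q_{h,d}(a)=R_n(a)+hJ(a)-d\|a\|^2,$$

*and the minimum equals $d/\kappa+hJ(\widehat\alpha)$. In particular, $\widehat\Sigma+hA-dI$ is non-negative and*

$$(\widehat\Sigma+hA-dI)\,\widehat\alpha=\frac1n\sum_{i=1}^nY_iW_i.\tag{4}$$

Equation (4) is known (see [4]), and the non-negativity follows from the standard trust region argument [12].

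Both TLS-type estimators of [2] solve an equation of the form (4) with $h=\rho$. The one finally adopted there has $d=\widehat\sigma_\delta^2/p$. The other, formula (18) of [2], has $d=p\sigma_*^2$, where $\sigma_*^2$ is the smallest eigenvalue of the quadratic form

$$(a,y)\mapsto\frac1n\sum_i(\langle W_i,a\rangle+yY_i)^2+\rho J(a)$$

on Euclidean $\mathbb R^{p+1}$. We call this estimator $\widetilde\alpha$. If the matrix in (4) is singular, we count its error as infinite. Otherwise $(\widetilde\alpha,-1)$ is an eigenvector for $\sigma_*^2$, so that

$$\widetilde\alpha\ \text{ minimizes }\ \frac{R_n(a)+\rho J(a)}{1+p\|a\|^2},\ \text{ with minimum }\sigma_*^2.\tag{5}$$

## 3 Asymptotic behavior of the prediction error

Throughout, $n\to\infty$ and $p=p_n\to\infty$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Gamma$. The key quantity is

$$e(h)=\text{smallest eigenvalue of }M_h=\Gamma+hA.$$

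For a given $r>1/2$, we put

$$\theta=\frac r{m+r},\qquad k_h=h^{-1/(2m+2r)},\qquad N_h=k_h+\frac{k_h^{2r+1}}p.$$

Our hypotheses on the model are the following.

$(H.1)$ $\alpha\in H^m(0,1)$.

$(H.2)$ $\epsilon_1$ and $\delta_{11}$ have finite fourth moments, and $\mathbb E\langle X_1,u\rangle^4\le C\|u\|_\Gamma^4$ for all $u$.

$(H.3)$ For all large $p$, we have $\lambda_j\le Cj^{-2r}$ for $j\le p$, and $e(h)\ge ch^\theta$ for $0<h\le1$.

$(H.4)$ There is $e_*\in(0,\infty)$ such that $e(h)/h^\theta\to e_*$ whenever $h\to0$ and $k_h/p\to0$.

The matrices $\Gamma$ and $A$ need not commute. The two spectral hypotheses hold for standard processes.

**Proposition 2** *Hypotheses $(H.3)$ and $(H.4)$ hold for every $m\ge1$ in each of the following cases.*

*(a) $X_1$ is the restriction of a stationary process with a positive continuous spectral density $f$ such that $|\omega|^{2r}f(\omega)\to c_f\in(0,\infty)$ as $|\omega|\to\infty$.*

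*(b) $X_1$ is a Brownian motion and $r=1$.*

Case (a) includes all Matérn processes, and in particular the Ornstein-Uhlenbeck process, for which $r=1$.

In our first result the smoothing parameter may depend on the data, within the following range.

$(H.5)$ $\rho_-\le\rho\le\rho_+$, where $\rho_\pm$ are non-random, $\rho_+\to0$, $k_{\rho_-}/p\to0$ and $N_{\rho_-}^2/n\to0$.

For instance, the choice $\rho=n^{-1/2}$ of [2] is allowed as soon as $p/n^{1/(4m+4r)}\to\infty$.

Define $\Phi(\Lambda)=0$ for $\Lambda\le1$. For $\Lambda>1$, define

$$\Phi(\Lambda)=\frac{(1-\theta)x}{1+\theta x},\quad\text{where }x>0\text{ solves }(1+x)^\theta(1+\theta x)=\Lambda.$$

This function is continuous and non-decreasing, and $\Phi(+\infty)=m/r$.

**Theorem 1** *Assume $(H.1)$ - $(H.5)$, and let $\kappa$ take values in a fixed interval $(0,\bar\kappa]$, possibly depending on the data. Then*

$$\|\widehat\alpha_{\kappa,\rho}-\alpha\|_\Gamma^2=\Big(\sigma^2-\frac\tau\kappa\Big)\Phi(\Lambda)+o_P(1),\qquad\Lambda=\frac{\kappa\sigma^2-\tau}{e(\rho)}.\tag{6}$$

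**Corollary 1** *Under $(H.1)$ - $(H.5)$ we have, in probability,*

$$\|\widehat\alpha_{1,\rho}-\alpha\|_\Gamma^2\to\frac mr\sigma^2,\qquad\rho^{\frac r{m+2r}}\|\widehat\alpha_{1,\rho}\|^2\to\Big(\frac{\sigma^2}{\theta e_*}\Big)^{\frac1{1+\theta}},\qquad\|\widetilde\alpha-\alpha\|_\Gamma^2\to\infty.$$

One may hope to do better with a value of $\rho$ outside the range $(H.5)$. Let $\Pi$ be the $L^2(0,1)$ projection on the polynomials of degree less than $m$, and let

$$J_\infty(g,\varphi)=\int_0^1(\Pi g)(\Pi\varphi)+\int_0^1g^{(m)}\varphi^{(m)}.$$

$(H.6)$ There is $\varphi\in H^m(0,1)$ with $\int_0^1\alpha\varphi=0$ and $J_\infty(\alpha,\varphi)\neq0$.

This says that $\alpha$ is neither zero nor an eigenfunction of the form $J_\infty$. Some exception is needed, since $\rho\to\infty$ gives consistency when $\alpha=0$.

**Theorem 2** *Assume $(H.1)$ - $(H.3)$ and $(H.6)$, and let the $X_i$ and $\delta_{ij}$ be Gaussian. Fix $\kappa>0$. Whatever the relative growth of $n$ and $p$, there is $c_0>0$ such that*

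$$\mathbb P\big(R(\widehat\alpha_{\kappa,\rho})\ge\sigma^2+c_0\ \text{ for every }\rho>0\big)\longrightarrow1.$$

Since $R(\alpha)\to\sigma^2$, even an oracle choice of $\rho$ fails. It is the weight which has to be changed, and (6) points to $\kappa_0=\sigma_\delta^2/(p\sigma^2)$.

**Theorem 3** *Assume $(H.1)$ - $(H.3)$. Let $\rho$ and $\kappa$ be non-random, with $\rho\to0$, $N_\rho^2/n\to0$ and $\limsup|\Lambda|<1$. Then*

$$\|\widehat\alpha_{\kappa,\rho}-\alpha\|_\Gamma^2=O_P\Big(\rho+\frac{N_\rho}n+\Lambda^2e(\rho)\Big).$$

*In particular, $\|\widehat\alpha_{\kappa_0,\rho}-\alpha\|_\Gamma^2=O_P(\rho)$ for*

$$\rho=n^{-\frac{2m+2r}{2m+2r+1}}+(np)^{-\frac{2m+2r}{2m+4r+1}}.\tag{7}$$

## 4 Some comments

(i) With $\kappa=1$, the criterion $F$ can be lowered by adding to $\alpha$ a large component $u$, which inflates the denominator. The proof shows that $u$ nearly minimizes the Rayleigh quotient of $\Gamma+hA$, and that $hJ(u)\to\sigma^2$. For any such near minimizer, the ratio of $\|u\|_\Gamma^2$ to $hJ(u)$ tends to $m/r$. This last fact is a version of the virial theorem of quantum mechanics.

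(ii) The critical value $\Lambda=1$ corresponds to the weight $\kappa_0+e(\rho)/\sigma^2$, which may be very close to $\kappa_0$. Suppose that $p\rho^\theta\to0$ in theorem 1, and take $\kappa=t\kappa_0$ with $t$ fixed. The limiting error is then $0$ for $t\le1$, and $(1-1/t)\sigma^2m/r$ for $t>1$. On such grids, overstating the variance ratio by any fixed factor destroys consistency.

(iii) Corollary 1 shows that formula (18) of [2] does not solve problem (17) of that paper, contrary to its proposition 1. Our negative results do not apply to the estimator finally adopted in [2] and [5]. They show that the replacement made there for numerical reasons is also important statistically.

(iv) Limits which depend only on an eigenvalue exponent also occur for kernel interpolation, under the name of tempered overfitting [11]. There is no overfitting here: under the hypotheses of theorem 1, its proof and relation (11) below give $R_n(\widehat\alpha)=R(\widehat\alpha)+o_P(1)$.

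(v) The first term of (7) is the rate of [5] for curves without noise. Rates with the same two-term structure are shown to be minimax in [15] for a related model. We claim no lower bound for model (1). That model, as in [2], contains no quadrature error. Note also that $\kappa_0$ requires the variance ratio to be known.

## 5 Proof of the results

By $(H.1)$ and the minimal property of splines, $\|\alpha\|$ and $J(\alpha)$ are bounded. On any interval of length at least one, we have the interpolation inequality $\|g\|_{H^m}\le C(\|g\|_{L^2}+\|g^{(m)}\|_{L^2})$, with $C$ depending only on $m$. Cut such an interval into cells of length $\gamma$, and let $\bar g$ be the step function which agrees with $g$ at their midpoints. Then

$$\|g-\bar g\|_{L^2}\le\gamma\|g'\|_{L^2}\le C\gamma\big(\|g\|_{L^2}+\|g^{(m)}\|_{L^2}\big).\tag{8}$$

### 5.1 Proof of proposition 1

Equation (4) expresses $\nabla F(\widehat\alpha)=0$. With $G=\widehat\Sigma+hA-dI$, it gives $Q_{h,d}(\widehat\alpha+v)-Q_{h,d}(\widehat\alpha)=\langle Gv,v\rangle$. For $a=\widehat\alpha+v$, a direct expansion yields

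$$0\le(1+\kappa\|a\|^2)\big(F(a)-F(\widehat\alpha)\big)=\langle Gv,v\rangle+\rho\kappa\big(\|a\|^2-\|\widehat\alpha\|^2\big)\big(J(a)-J(\widehat\alpha)\big).$$

If $\widehat\alpha\ne0$, every $v$ not orthogonal to $\widehat\alpha$ has a non-zero multiple for which $\|a\|=\|\widehat\alpha\|$. Hence $\langle Gv,v\rangle\ge0$ on a dense set. If $\widehat\alpha=0$, the last term is of order four in $v$, and we let $v\to0$. In both cases $G$ is non-negative. The value of the minimum follows from $R_n(\widehat\alpha)=d/\kappa+d\|\widehat\alpha\|^2$.

### 5.2 Proof of proposition 2

We first prove $(H.4)$. Let $k=k_h\to\infty$, $\gamma=k/p\to0$ and $x_j=kt_j$. To a vector $a$ we associate $v(x)=k^{-1/2}s_a(x/k)$ on $(0,k)$. Then $\|a\|=\|\bar v\|_{L^2}$ and

$$h^{-\theta}\|a\|_{M_h}^2=k^{2r}\|a\|_\Gamma^2+\int_0^k(v^{(m)})^2+O(k^{-2m})\|a\|^2.\tag{9}$$

*Case (a): the constant.* Let $\mathcal Fv(\xi)=\int v(x)e^{-i\xi x}dx$, functions being extended by zero. We normalize $f$ so that it is the Fourier transform of the covariance function. Then

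$$k^{2r}\|a\|_\Gamma^2=\frac1{2\pi}\int\Big|\gamma\sum_jv(x_j)e^{-i\xi x_j}\Big|^2k^{2r}f(k\xi)\,d\xi.\tag{10}$$

For $\eta\ge0$ and $v\in H^m(0,\infty)$, put $g_\eta(\xi)=c_f(\eta^2+\xi^2)^{-r}$ and

$$\mathcal E_\eta(v)=\frac1{2\pi}\int|\mathcal Fv|^2g_\eta+\int_0^\infty(v^{(m)})^2.$$

Let $e_\eta$ be the infimum of $\mathcal E_\eta$ under $\|v\|_{L^2}=1$, and let $e_*=\sup_{\eta>0}e_\eta$.

Fix an integer $\nu\ge r$. The $\nu$-th derivative of a test function has finite $\mathcal E_0$, so $e_*<\infty$. If $\|v\|_{L^2}=1$ and $\mathcal E_1(v)\le1$, then $\|v\|_{H^m}\le C$. The identity $i\xi\mathcal Fv=v(0)+\mathcal F(v')$ then shows that half of the mass of $|\mathcal Fv|^2$ lies in a fixed bounded interval. Hence $e_*\ge e_1>0$.

*Case (a): upper bound.* For small $\eta>0$, take $v$ of norm one with $\mathcal E_\eta(v)\le e_*+\eta$. Its $H^m$ norm is bounded uniformly in $\eta$. Put

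$$Bv(x)=v(x)-\eta\int_0^xe^{-\eta(x-y)}v(y)\,dy,\qquad w=B^\nu v.$$

The operator $B$ has Fourier multiplier $i\xi/(\eta+i\xi)$, so it contracts $L^2$ and $|\mathcal Fw|^2g_0\le|\mathcal Fv|^2g_\eta$. On $(0,\infty)$ we have $(Bv)'=v'-\eta Bv$, which gives $\|w^{(m)}-v^{(m)}\|_{L^2}\le C\eta$.

Under the probability measure $|\mathcal Fv|^2d\xi/2\pi$, the variable $y=\eta^2/(\eta^2+\xi^2)$ has $r$-th moment $O(\eta^{2r})$, and $\|w\|_{L^2}^2$ is the mean of $(1-y)^\nu$. Thus $\|w\|_{L^2}\to1$ and $\limsup\mathcal E_0(w)\le e_*$ as $\eta\to0$.

Moreover $w=V^{(\nu)}$, where $\mathcal FV=(\eta+i\xi)^{-\nu}\mathcal Fv$. The function $V$ vanishes on $(-\infty,0)$ and lies in $H^\nu(\mathbb R)\cap H^{\nu+m}(0,\infty)$. The quantity $\mathcal E_0(V^{(\nu)})$ is continuous for the norm of this space, so we may cut $V$ off smoothly at infinity. For any $\varepsilon>0$ we obtain in this way a function $w\in H^m(0,\infty)$ with bounded support such that

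$$\|w\|_{L^2}=1,\qquad\mathcal E_0(w)\le e_*+\varepsilon,\qquad\int x^lw=0\quad(0\le l<\nu).$$

Choose $\psi_0,\dots,\psi_{\nu-1}\in C_c^\infty(0,1)$ such that $(\int x^l\psi_i)_{l,i<\nu}$ is the identity matrix. Since Riemann sums converge, there are coefficients $c_i\to0$ for which $w_\gamma=w+\sum c_i\psi_i$ satisfies $\sum_jx_j^lw_\gamma(x_j)=0$ for $l<\nu$.

Take $a_j=k^{1/2}w_\gamma(x_j)$, so that $\|a\|\to1$. The Riemann sum in (10) tends to $\mathcal Fw(\xi)$ and is bounded by $C\min(1,|\xi|^\nu)$, while $k^{2r}f(k\xi)\le C|\xi|^{-2r}$. Dominated convergence, (9) and the minimal property of splines give $\limsup h^{-\theta}e(h)\le e_*+\varepsilon$.

*Case (a): lower bound.* Let $a$ be a unit eigenvector for $e(h)$. By the upper bound, (8) and (9), the associated $v$ is bounded in $H^m(0,k)$ and $\|v-\bar v\|_{L^2}\to0$.

Fix $\eta>0$. The Riemann sum in (10), multiplied by $\sin(\gamma\xi/2)/(\gamma\xi/2)$, equals $\mathcal F\bar v(\xi)$. Also $k^{2r}f(k\xi)\ge(1-o(1))g_\eta(\xi)$ uniformly in $\xi$. As $g_\eta$ is bounded, we get

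$$h^{-\theta}e(h)\ge\iint K_\eta(x-y)v(x)v(y)\,dx\,dy+\int_0^k(v^{(m)})^2-o(1),$$

where $K_\eta=\mathcal F^{-1}g_\eta$ is bounded and decays faster than any power.

We now use the IMS localization (see [6]). Take smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, $\chi_1=1$ on $[0,k/3]$, $\chi_2=1$ on $[2k/3,k]$, and $l$-th derivatives $O(k^{-l})$. Replace the two integrals by their sums over $\chi_1v$ and $\chi_2v$. The first changes by $O(k^{-2})$, because $0\le1-\sum_i\chi_i(x)\chi_i(y)\le C(x-y)^2/k^2$. The second changes by $O(k^{-1})$, by the Leibniz rule.

Both $\chi_1v$ and $(\chi_2v)(k-\cdot)$ belong to $H^m(0,\infty)$. Hence $\liminf h^{-\theta}e(h)\ge e_\eta$ for every $\eta>0$, and $(H.4)$ follows.

*Case (b).* Here $k^2\|a\|_\Gamma^2=\int_0^kU^2$, where $U(x)=-\gamma\sum_{x_j>x}v(x_j)$. Put

$$e_*=\inf\big\{\|V\|_{L^2}^2+\|V^{(m+1)}\|_{L^2}^2:\ V\in H^{m+1}(0,\infty),\ \|V'\|_{L^2}=1\big\},$$

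which is positive by interpolation. For the upper bound, take $V$ smooth with bounded support and $a_j=k^{1/2}V'(x_j)$. Then $U\to V$ in $L^2$, and (9) applies.

For the lower bound, take $a$ and $v$ as in case (a). Let $\psi$ be a test function of integral one, and let $\Psi(x)=\mathbf 1_{x>0}-\int_{-\infty}^x\psi$. On $(0,k)$, put

$$V(x)=-\int_x^k\bar v+\big(\Psi*(v-\bar v)\big)(x),\qquad\text{so that }V'=v-\psi*(v-\bar v).$$

Since $|U(x)+\int_x^k\bar v|\le\gamma|\bar v(x)|$, we have $\|V-U\|_{L^2}\to0$. We also have $\|V'-v\|_{H^m}\to0$. Thus $h^{-\theta}e(h)\ge\|V\|_{L^2}^2+\|V^{(m+1)}\|_{L^2}^2-o(1)$. Localizing $V$ with $\chi_1,\chi_2$ bounds this below by $e_*-o(1)$.

*Proof of $(H.3)$.* By $(H.4)$, there is $\varepsilon>0$ such that $e(h)\ge e_*h^\theta/2$ for $1/\varepsilon\le k_h\le\varepsilon p$. Monotonicity of $e$ covers $1\le k_h\le1/\varepsilon$. The range $k_h\ge\varepsilon p$ is covered by the inequality $\|a\|_\Gamma^2\ge cp^{-2r}\|a\|^2$. In case (a), this inequality follows from Parseval's identity on $|\omega|\le\pi p$. In case (b), it holds because the numbers $\gamma v(x_j)$ are the jumps of $U$.

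Finally, cut $[0,1]$ into $l$ equal intervals. In case (a), piecewise polynomials of degree less than $\nu$ approximate $e^{i\omega t}$ uniformly within $\min(1,|\omega|/l)^\nu$. Therefore

$$\sum_{j>\nu l}\lambda_j\le\frac1{2\pi}\int\min(1,|\omega|/l)^{2\nu}f(\omega)\,d\omega\le Cl^{1-2r}.$$

In case (b), step functions give $\sum_{j>l}\lambda_j\le1/l$. As the $\lambda_j$ are non-increasing and have bounded sum, $\lambda_j\le Cj^{-2r}$.

### 5.3 Preliminary lemmas

**Lemma 1** *Assume $(H.3)$, and let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $A^{-1/2}\Sigma A^{-1/2}$. For large $p$ and $0<h\le1$,*

$$e(h)\asymp h^\theta+p^{-2r},\qquad\ell_j\asymp(j^{-2r}+\tau)j^{-2m},\qquad\mathrm{Tr}(\Sigma M_h^{-1})\le CN_h.$$

*Proof.* Let $u$ be a unit vector in the span of the first $j$ eigenvectors of $A$. Then $\|u\|_\Gamma^2\ge e(h')-h'\mu_j$ for every $h'$. Taking for $h'$ a small multiple of $j^{-2m-2r}$ gives $\|u\|_\Gamma^2\ge cj^{-2r}$. This proves the lower bound for $\ell_j$ and, with $j=p$, the one for $e(h)$.

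The min-max principle gives $e(h)\le\lambda_j+h\mu_j$, which we use with $j=\min(p,\lceil k_h\rceil)$. It also gives $\ell_{2j-1}\le(\lambda_j+\tau)/\mu_j$. These prove the upper bounds.

In the same way, the eigenvalues $\ell_j^0$ of $A^{-1/2}\Gamma A^{-1/2}$ are at most $Cj^{-2m-2r}$. Hence

$$\mathrm{Tr}(\Gamma M_h^{-1})=\sum_j\frac{\ell_j^0}{\ell_j^0+h}\le Ck_h,\qquad\mathrm{Tr}(M_h^{-1})\le\sum_j\frac1{\max(e(h),h\mu_j)}\le Ck_h^{2r+1}.\qquad\square$$

Now put $\xi_i=\epsilon_i-\langle\delta_i,\alpha\rangle$ and

$$z=\frac1n\sum_i\xi_iW_i+\tau\alpha,\qquad\sigma_n^2=R_n(\alpha)-\tau\|\alpha\|^2,\qquad q(u)=\|u\|_{\widehat\Sigma}^2-\tau\|u\|^2.$$

Then $\mathbb Ez=0$, $\mathbb E\sigma_n^2=\sigma^2$ and

$$R_n(\alpha+u)=\sigma_n^2-2\langle z,u\rangle+q(u)+\tau\|\alpha+u\|^2.\tag{11}$$

**Lemma 2** *Assume $(H.1)$ - $(H.3)$, and let $h_0\in(0,1]$ be a non-random sequence. Then $\sigma_n^2-\sigma^2=O_P(n^{-1/2})$. Moreover, there are $\Delta=O_P(N_{h_0}/\sqrt n)$ and $\zeta=O_P(\sqrt{N_{h_0}/n})$ such that, for all $u$ and all $h\ge h_0$,*

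$$\big|q(u)-\|u\|_\Gamma^2\big|\le\Delta\|u\|_{M_h}^2,\qquad|\langle z,u\rangle|\le\zeta\|u\|_{M_h}.$$

*Proof.* By $(H.2)$, $\mathbb E\langle W_1,u\rangle^4\le C\|u\|_\Sigma^4$ and $\mathbb E\xi_1^4\le C$. The second bound gives the claim on $\sigma_n^2$. Take a basis $(\phi_j)$ orthonormal for $\|\cdot\|_{M_{h_0}}$, so that $\sum_j\|\phi_j\|_\Sigma^2=\mathrm{Tr}(\Sigma M_{h_0}^{-1})$. The two inequalities hold with

$$\Delta^2=\sum_{j,l}\langle(\widehat\Sigma-\Sigma)\phi_j,\phi_l\rangle^2,\qquad\zeta^2=\sum_j\langle z,\phi_j\rangle^2.$$

The Cauchy-Schwarz inequality and lemma 1 give $\mathbb E\Delta^2\le CN_{h_0}^2/n$ and $\mathbb E\zeta^2\le CN_{h_0}/n$. $\square$

### 5.4 Proof of theorem 1

Apply lemma 2 with $h_0=\rho_-$. On events of probability tending to one, $\Delta$, $\zeta$ and $|\sigma_n^2-\sigma^2|$ are bounded by a non-random sequence tending to zero. We fix an arbitrary sequence of data in these events, together with admissible $\rho,\kappa$ and minimizers. It suffices to prove (6) with $o(1)$ along it.

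**Lemma 3** *Along such a sequence, let $a=\alpha+u$ minimize $Q_{h,d}$, where $d\ge0$, $h\ge\rho_-$ and $h\to0$. Put $b=d-\tau$ and $T=\|u\|_{M_h}^2$. Then $b\le(1+\Delta)e(h)$ and $b\to0$. Moreover, up to errors $o(1+T)$,*

$$b\|a\|^2=T,\quad e(h)\|a\|^2=T,\quad hJ(a)=\theta T,\quad\|u\|_\Gamma^2=(1-\theta)T,\quad Q_{h,d}(a)=\sigma^2.$$

*Proof.* Since $Q_{h,d}$ has a minimum, its quadratic part is non-negative. So, for every $v$,

$$b\|v\|^2\le q(v)+hJ(v)\le(1+\Delta)\|v\|_{M_h}^2.$$

Hence $-\tau\le b\le(1+\Delta)e(h)$, and $b\to0$. By (11), the vanishing of the derivative at $a$ in the direction $u$ reads

$$q(u)+hJ(u)-b\|u\|^2=L,\qquad L=\langle z,u\rangle-h\langle A\alpha,u\rangle+b\langle\alpha,u\rangle.\tag{12}$$

The Cauchy-Schwarz inequality gives $|L|\le o(1)(T+|b|\|u\|^2)^{1/2}$, while (12) gives $|b|\|u\|^2\le(1+\Delta)T+|L|$. Therefore $L=o(1+T)$. It follows that

$$b\|u\|^2=T+o(1+T),\qquad Q_{h,d}(a)=Q_{h,d}(\alpha)-L=\sigma^2+o(1+T).$$

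As $b\|u\|^2/(1+\Delta)\le e(h)\|u\|^2\le T$, we also have $e(h)\|u\|^2=T+o(1+T)$.

Fix $t>0$. By $(H.4)$, $e(th)/e(h)\to t^\theta$, so

$$T+(t-1)hJ(u)=\|u\|_{M_{th}}^2\ge e(th)\|u\|^2=t^\theta T+o(1+T).$$

Up to $o(1+T)$, the quantity $T(t^\theta-1)/(t-1)$ is thus a lower bound for $hJ(u)$ if $t>1$, and an upper bound if $t<1$. Letting $t\to1$ after $n\to\infty$ gives $hJ(u)=\theta T+o(1+T)$, and hence the claim on $\|u\|_\Gamma^2$.

Finally, $b$, $e(h)$ and $h$ tend to zero. Replacing $u$ by $a$ in $b\|u\|^2$, $e(h)\|u\|^2$ and $hJ(u)$ therefore costs $o(1+T)$. $\square$

Now take $h,d$ as in proposition 1. We have $hJ(\widehat\alpha)\le Q_{h,d}(0)=R_n(0)$, which is bounded by (11). Therefore

$$h(h-\rho)=\rho\kappa h\|\widehat\alpha\|^2\le C\rho,$$

and $h\to0$. Lemma 3 applies, and $T$ is bounded because $hJ(\widehat\alpha)$ is.

Put $x=\kappa\|\widehat\alpha\|^2$, $\beta=b/\kappa$ and $S=\sigma^2-\tau/\kappa$. Lemma 3, the value of the minimum in proposition 1, and $(H.4)$ give

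$$\beta x=T+o(1),\qquad S=\beta+\theta T+o(1),\qquad e(h)\sim(1+x)^\theta e(\rho).\tag{13}$$

Passing to subsequences, we may assume that $T$ converges.

Suppose first that its limit is positive. Then $b\sim e(h)$ by lemma 3, and $S\sim\beta(1+\theta x)$ by (13). Hence

$$\Lambda=\frac{\kappa S}{e(\rho)}\sim(1+x)^\theta(1+\theta x),\qquad\|\widehat\alpha-\alpha\|_\Gamma^2\sim(1-\theta)\beta x\sim S\,\frac{(1-\theta)x}{1+\theta x}.\tag{14}$$

Here $0<S\le\sigma^2$, and $\Phi$ is continuous with a finite limit at infinity. This proves (6).

Suppose now that $T\to0$, so that the error tends to zero. If $S\Phi(\Lambda)$ did not tend to zero, we would have $\liminf S>0$ and $\liminf\Lambda>1$ along a subsequence. By (13), $\beta\sim S$ and $x\to0$. Then $\kappa S\sim b\le(1+o(1))e(\rho)$, which contradicts $\liminf\Lambda>1$. The theorem is proved.

### 5.5 Proof of corollary 1

For $\kappa=1$ we have $S\to\sigma^2$ and $\Lambda\to\infty$, which gives the first limit. In particular $T$ stays away from zero. So (14) yields $\theta x^{1+\theta}\sim\sigma^2/(e_*\rho^\theta)$, which is the second limit.

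By (5), $\widetilde\alpha$ minimizes $Q_{\rho,d}$ with $d=p\sigma_*^2$, and the minimum is $d/p$. Lemma 3 gives $d\to0$ and $d/p=\sigma^2+o(1+T)$. This forces $T\to\infty$, and then $\|\widetilde\alpha-\alpha\|_\Gamma^2\sim(1-\theta)T\to\infty$.

### 5.6 Proof of theorem 2

Let $(\phi_j)$ be a basis which is orthonormal for $\|\cdot\|_\Sigma$ and orthogonal for $J$, with $J(\phi_j)=1/\ell_j$. Put $\ell_j=0$ for $j>p$. By lemma 1,

$$\ell_{j'}\le C(j/j')^{2m}\ell_j\qquad(j\le j').\tag{15}$$

The variables $\langle W_i,\phi_j\rangle$ are independent standard normal. Let $Z_j$ be the $n\times j$ matrix of those involving $\phi_1,\dots,\phi_j$, and let $|\cdot|$ be the Euclidean norm.

We use theorem II.13 of [8]. For a standard Gaussian $n\times j$ matrix, the largest singular value is at most $\sqrt n+\sqrt j+t$, and the smallest is at least $|\sqrt n-\sqrt j|-t$, each with probability at least $1-e^{-t^2/2}$. Together with the law of large numbers, this shows that the following properties hold on events $\Omega_n$ of probability tending to one.

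* The operator norm of $Z_j$ is at most $2(\sqrt n+\sqrt j)$ for every $j\le p$.
* If $p\ge4n$, the $n$ singular values of $Z_{4n}$ are at least $\sqrt n/2$.
* If $p\ge n$, the vector $g=n^{-1}Z_n^\top\epsilon$ satisfies $\sigma^2/2\le|g|^2\le2\sigma^2$.
* A non-random sequence tending to zero bounds the absolute values of $|\epsilon|^2/n-\sigma^2$, of $n^{-1}\sum_i\langle\delta_i,\alpha\rangle^2$ and, for $v\in\{\alpha,\varphi\}$, of $n^{-1}\sum_i\epsilon_i\langle W_i,v\rangle$ and $\|v\|_{\widehat\Sigma}^2-\|v\|_\Sigma^2$.

Let $K\ge n$ be an integer. Split $v=\sum y_j\phi_j$ into the blocks $j\le K$ and $2^iK<j\le2^{i+1}K$, $i\ge0$. On block $i$, (15) gives $\sum y_j^2\le C2^{-2mi}\ell_KJ(v)$, and the corresponding Gaussian matrix has norm at most $C(2^iK)^{1/2}$. Summing over the blocks, we obtain on $\Omega_n$

$$\|v\|_{\widehat\Sigma}^2\le C\frac Kn\big(\|v\|_\Sigma^2+\ell_KJ(v)\big)\quad\text{for all }v.\tag{16}$$

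If the theorem is false, then along a subsequence there are data in $\Omega_n$, values of $\rho$ and minimizers such that $R(\widehat\alpha)\to\sigma^2$. Put $u=\widehat\alpha-\alpha$. By (3), $\tau\|\widehat\alpha\|^2\to0$ and $\|u\|_\Sigma\to0$. We derive a contradiction in three steps.

*Step 1: the residuals.* We claim that $\|u\|_{\widehat\Sigma}\to0$. If $p<4n$, this is (16) with $K=4n$.

If $p\ge4n$, there is $y$ with $Z_{4n}y=Y$ and $|y|^2\le4|Y|^2/n\le C$. The vector $a^*=\sum y_j\phi_j$ has $R_n(a^*)=0$. So $F(\widehat\alpha)\le F(a^*)$ gives $J(\widehat\alpha)\le J(a^*)\le C/\ell_{4n}$, and thus $J(u)\le C/\ell_{4n}$. By (15) and (16) with $K=4ln$, we get $\limsup\|u\|_{\widehat\Sigma}^2\le Cl^{1-2m}$ for every integer $l\ge1$. The claim follows.

The residuals $Y_i-\langle W_i,\widehat\alpha\rangle$ therefore differ from the $\epsilon_i$ by $o(1)$ in mean square. So $R_n(\widehat\alpha)\to\sigma^2$ and, by (4),

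$$h\langle A\widehat\alpha,v\rangle-d\langle\widehat\alpha,v\rangle=\frac1n\sum_i(Y_i-\langle W_i,\widehat\alpha\rangle)\langle W_i,v\rangle\to0\quad\text{for }v=\widehat\alpha\text{ and }v=\varphi.\tag{17}$$

In particular,

$$\min Q_{h,d}=d/\kappa+hJ(\widehat\alpha)\to\sigma^2.\tag{18}$$

Along a further subsequence, either $h\to0$ or $h$ stays away from zero.

*Step 2: the case $h\to0$.* Suppose that $\ell_n\ge h$ infinitely often. For these $n$ we have $p\ge n$, and $v=\sum_{j\le n}g_j\phi_j$ satisfies

$$hJ(v)\le|g|^2,\qquad\|v\|_{\widehat\Sigma}^2\le16|g|^2,\qquad\frac1n\sum_i\epsilon_i\langle W_i,v\rangle=|g|^2.$$

Thus $Q_{h,d}(\alpha+tv)\le\sigma^2-(2t-17t^2)|g|^2+o(1)$. For $t=1/17$, this contradicts (18).

So $\ell_n<h$ for large $n$. By (16) with $K=n$ and the non-negativity in proposition 1, we get $d\le C(e(h)+\tau)\to0$. Relations (17) and (18) then give $hJ(u)\to\sigma^2$ and $d\|\widehat\alpha\|^2\to\sigma^2$. Since $\tau\|\widehat\alpha\|^2\to0$, it follows that $\liminf e(h)\|u\|^2>0$.

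On the other hand, lemma 1 gives for $0<t\le1$

$$ct^\theta e(h)\|u\|^2\le e(th)\|u\|^2\le\|u\|_\Gamma^2+thJ(u)\to t\sigma^2.$$

As $\theta<1$, this is impossible for small $t$.

*Step 3: the case where $h$ stays away from zero.* By (18), $d$ and $J(u)$ are bounded. For $0<t\le1$, $(H.3)$ gives $ct^\theta\|u\|^2\le\|u\|_\Gamma^2+Ct$, so $\|u\|\to0$. Thus $\langle\widehat\alpha,\varphi\rangle\to\int\alpha\varphi=0$, and (17) yields $\langle A\widehat\alpha,\varphi\rangle\to0$.

By (8), $s_{\widehat\alpha}\to\alpha$ in $L^2$. Being bounded in $H^m$, this sequence also converges weakly in $H^m$. By the minimal property of splines, $s_{\widehat\alpha}^{(m)}$ is orthogonal to $(\varphi-s_\varphi)^{(m)}$. Therefore

$$\langle A\widehat\alpha,\varphi\rangle=\langle P\widehat\alpha,P\varphi\rangle+\int_0^1s_{\widehat\alpha}^{(m)}\varphi^{(m)}\to J_\infty(\alpha,\varphi)\ne0.$$

This contradiction proves the theorem.

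### 5.7 Proof of theorem 3

Let $u=\widehat\alpha-\alpha$, let $h$ be as in proposition 1, and put $T=\|u\|_{M_h}^2$. Then $\|u\|^2\le T/e(\rho)$. By (11), the inequality $F(\widehat\alpha)\le F(\alpha)$ is equivalent to

$$q(u)+hJ(u)-b_0\|u\|^2\le2\langle z,u\rangle-2h\langle A\alpha,u\rangle+2b_0\langle\alpha,u\rangle,\qquad b_0=\frac{\kappa\sigma_n^2-\tau}{1+\kappa\|\alpha\|^2}.$$

For large $n$ we have $\kappa\sigma^2\le\tau+e(\rho)$, so $\kappa\to0$ and $\kappa/e(\rho)\le CN_\rho$. Lemma 2 with $h_0=\rho$ then gives

$$\frac{|b_0|}{e(\rho)}\le|\Lambda|+o_P(1),\qquad\frac{b_0^2}{e(\rho)}\le2\Lambda^2e(\rho)+O_P\Big(\frac{N_\rho}n\Big).$$

With probability tending to one, the left side of the first inequality is thus at least $cT$. Bounding its right side by the Cauchy-Schwarz inequality, we obtain

$$T\le C\big(\zeta^2+h+b_0^2/e(\rho)\big).$$

Now $h\le C\rho+2\kappa\rho T/e(\rho)$, and $\rho/e(\rho)\to0$ by $(H.3)$. The term in $T$ can be absorbed in the left side, which proves the general bound.

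For $\kappa=\kappa_0$ we have $\Lambda=0$. The choice (7) gives $N_\rho/n\le2\rho$, and therefore

$$N_\rho^2/n\le2\big(k_\rho^{1-2m-2r}+k_\rho^{1-2m}/p\big)\to0.$$

The general bound applies and gives the last assertion.

## References

[1] Beck, A. and Ben-Tal, A. (2006). On the Solution of the Tikhonov Regularization of the Total Least Squares Problem. *SIAM Journal on Optimization*, **17**, 98-118.

[2] Cardot, H., Crambes, C., Kneip, A. and Sarda, P. (2007). Smoothing Splines Estimators in Functional Linear Regression with Errors-in-Variables. *Computational Statistics and Data Analysis*, **51**, 4832-4848. Numbering and statements refer to the version of July 11, 2006.

[3] Carroll, R.J. and Ruppert, D. (1996). The Use and Misuse of Orthogonal Regression in Linear Errors-in-Variables Models. *The American Statistician*, **50**, 1-6.

[4] Contino, M., Fongi, G., Maestripieri, A. and Muro, S. (2020). Total Least Squares Problems on Infinite Dimensional Spaces. arXiv:2011.09498.

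[5] Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing Splines Estimators for Functional Linear Regression. *The Annals of Statistics*, **37**, 35-72.

[6] Cycon, H.L., Froese, R.G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer-Verlag.

[7] Dang, H., Patil, P. and Rinaldo, A. (2026). High-Dimensional Prediction with Covariate Measurement Error: Minimax Rates and Spectral Instance Optimality. arXiv:2612.42617.

[8] Davidson, K.R. and Szarek, S.J. (2001). Local Operator Theory, Random Matrices and Banach Spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 317-366.

[9] Gleser, L.J. (1981). Estimation in a Multivariate "Errors in Variables" Regression Model: Large Sample Results. *The Annals of Statistics*, **9**, 24-44.

[10] Golub, G.H., Hansen, P.C. and O'Leary, D.P. (1999). Tikhonov Regularization and Total Least Squares. *SIAM Journal on Matrix Analysis and Applications*, **21**, 185-194.

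[11] Mallinar, N., Simon, J.B., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022). Benign, Tempered, or Catastrophic: A Taxonomy of Overfitting. arXiv:2207.06569.

[12] Moré, J.J. and Sorensen, D.C. (1983). Computing a Trust Region Step. *SIAM Journal on Scientific and Statistical Computing*, **4**, 553-572.

[13] Spokoiny, V. (2025). Estimation and Inference in Error-in-Operator Model. arXiv:2504.11834.

[14] Utreras, F. (1983). Natural Spline Functions, their Associated Eigenvalue Problem. *Numerische Mathematik*, **42**, 107-117.

[15] Yan, S. and Yao, F. (2026). Functional Linear Regression from Sparse to Dense Designs: a Pooling-Ridge Method and Minimax Optimality. arXiv:2608.25468.
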